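# APPROXIMATE VECTOR EQUILIBRIA ON NON-CLOSED SETS: THE INTRINSIC CORE AND THE SCHUR PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kimura, Liou and Yao proved, under joint cone semicontinuity, that ε-vector equilibrium problems are solvable on every dense subset $K$ of a compact convex set $L$. We determine when separate continuity suffices. Let $L$ be metrizable, lie in a locally convex space and have nonempty intrinsic core, and let the bifunctions be cone convex in the second variable with $f(x,x)\notin-\operatorname{int}C$. Then separate continuity guarantees ε-solutions in $K$ if and only if $K$ contains the intrinsic core or the space of continuous affine functions on $L$ has the Schur property. The same criterion holds for separate semicontinuity if that space has the Radon–Nikodým property, and an example shows that it can fail otherwise.

**Key words:** *ε-vector equilibrium problem, non-closed feasible set, separate continuity, intrinsic core, Schur property*

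**Mathematics Subject Classification:** *49J40, 46A55, 46B22, 90C33*

## 1 Introduction

One reason to study approximate solutions is that they may exist when the feasible set is neither closed nor convex. Kimura, Liou and Yao [10] obtained a theorem of this kind for vector equilibrium problems. This paper asks how far its continuity hypothesis can be weakened.

Throughout, $X$ is a real Hausdorff locally convex space, $L\subset X$ is a nonempty metrizable compact convex set, and $K$ is a dense subset of $L$. Moreover $Z\ne\{0\}$ is a real topological vector space ordered by a solid pointed convex cone $C$. For $f:L\times L\to Z$ and $\varepsilon\in\operatorname{int}C$, the ε-vector equilibrium problem has the solution set

$$\Omega(\varepsilon)=\{x\in K: f(x,y)+\varepsilon\notin-\operatorname{int}C\ \text{ for all }y\in K\}.$$

Theorem 3.5 of [10] gives $\Omega(\varepsilon)\neq\emptyset$ when $f(x,x)\notin-\operatorname{int}C$, $f(x,\cdot)$ is $C$-quasiconvex, $f(\cdot,y)$ is $(-C)$-continuous, and $f$ is *jointly* $C$-continuous. There $f$ is defined on $X\times X$, but only its restriction to $L\times L$ matters. The joint condition is unnecessary for $K=L$. For other sets it cannot simply be replaced by separate continuity, even for a variational inequality on a convex set.

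**Example 1.1.** Let $X=\ell_2$ with the weak topology, $L$ its unit ball, $K$ the set of finitely supported vectors in $L$, $Z=\mathbb R$ and $C=\mathbb R_+$. Put

$$\chi_n(x)=\max\{0,1-4^n|x_n|\},\qquad A_n(x)=\Big(\chi_n(x)\prod_{j<n}(1-\chi_j(x))\Big)^{1/2}.$$

Then $\sum_nA_n(x)^2\le1$ and $|A_n(x)x_n|\le4^{-n}$. Hence $f(x,y)=\sum_nA_n(x)(y_n-x_n)$ is separately continuous on $X\times X$. If $x\in K$, some $\chi_n(x)$ equals $1$, so $A(x)=(A_n(x))$ is a finitely supported unit vector. Thus $f(x,-A(x))\le-2/3$, and $\Omega(\varepsilon)=\emptyset$ for $0<\varepsilon<2/3$.

Our aim is to find all the sets $K$ for which separate continuity is enough. With $C$-quasiconvexity the only one is $K=L$ (Proposition 3.1). With $C$-convexity the answer depends on the Banach space $Y$ of continuous affine functions on $L$ modulo constants. When $L$ has nonempty intrinsic core, Theorem 3.4 gives a dichotomy:

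- If $Y$ has the Schur property, every dense $K$ works.
- Otherwise $K$ works exactly when it contains the intrinsic core. Deleting any one core point can destroy all ε-solutions.

For instance, the Hilbert cube is of the first type and an infinite-dimensional compact ellipsoid is of the second, although they are homeomorphic. If $f(x,\cdot)$ is only $C$-continuous, the criterion remains valid when $Y$ has the Radon–Nikodým property (Corollary 3.6), but not in general (Theorem 3.9). Without any assumption on the core we prove a weaker statement: for bifunctions affine in the second variable, all dense sets work if and only if $Y$ has the Schur property (Theorem 3.10).

Several earlier results are related to ours. László and Viorel [12] impose hypotheses on a self segment-dense subset, but allow the solution to lie anywhere in the closed set. László [11] proves minimax theorems on such subsets and gives counterexamples for general dense sets. Approximate fixed points on convex sets that need not be closed are studied in [1, 5]. In finite dimensions, convexity turns separate continuity into joint continuity on the relative interior [15, Theorem 10.7]. Borwein and Vanderwerff [2], [3, Chapter 8] connect Schur-type properties with modes of convergence of convex functions, and the positive half of our dichotomy uses their approach. To our knowledge, no necessary and sufficient condition on the feasible set was known, and the constructions in Theorems 3.3 and 3.9 are new.

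## 2 Preliminaries

Topological terms refer to the topology of $X$ unless we say otherwise.

**Definition 2.1.** A map $F:L\to Z$ is *$C$-convex* if $F(sy+(1-s)y')\in sF(y)+(1-s)F(y')-C$ for $y,y'\in L$ and $s\in[0,1]$. It is *$C$-quasiconvex* if all sets $F^{-1}(z-C)$ are convex. It is *$C$-continuous* if, given $x\in L$ and $k\in\operatorname{int}C$, we have $F(u)\in F(x)-k+\operatorname{int}C$ for all $u$ near $x$.

We consider the following conditions, each required for all $x,y\in L$:

- **(H1)** $f(x,x)\notin-\operatorname{int}C$;
- **(H2)** $f(x,\cdot)$ is $C$-convex;
- **(H3)** $f(\cdot,y)$ is $(-C)$-continuous;
- **(H4)** $f(\cdot,y)$ and $f(x,\cdot)$ are $C$-continuous;
- **(H5)** $f(x,\cdot)$ is $(-C)$-continuous.

Conditions (H1) and (H3) come from [10, Theorem 3.5], and (H4) is the separate form of its joint hypothesis. Every separately continuous $f$ satisfies (H3)–(H5).

**Definition 2.2.** The set $K$ is *admissible* for a class of bifunctions if $\Omega(\varepsilon)\ne\emptyset$ for every $f$ in the class and every $\varepsilon\in\operatorname{int}C$.

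**Lemma 2.3** ([8]). *Let $\varepsilon\in\operatorname{int}C$ and $\psi(z)=\inf\{t:z\in t\varepsilon-C\}$. Then $\psi$ is finite, sublinear and $C$-monotone, $\psi(z+t\varepsilon)=\psi(z)+t$, and $\psi(z)<t$ if and only if $z\in t\varepsilon-\operatorname{int}C$.*

Consequently, with $g=\psi\circ f$,

$$\Omega(\varepsilon)=\{x\in K:g(x,y)\ge-1\text{ for all }y\in K\}.\tag{2.1}$$

Condition (H1) becomes $g(x,x)\ge0$, and $C$-(quasi)convexity gives (quasi)convexity. Likewise $C$-continuity gives lower semicontinuity (l.s.c.) and $(-C)$-continuity gives upper semicontinuity (u.s.c.). Conversely, each of these properties of a real function $g$ gives the corresponding property of $f=g\varepsilon$, and $\psi\circ f=g$. So it suffices to construct scalar counterexamples.

**Lemma 2.4** ([7]). *Let $D\subset X$ be nonempty, compact and convex. Let $g:D\times D\to\mathbb R$ be u.s.c. in the first variable and quasiconvex in the second, with $g(x,x)\ge0$. Then $g(x,\cdot)\ge0$ on $D$ for some $x\in D$.*

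**Definition 2.5.** The *intrinsic core* $\operatorname{icr}L$ consists of the points $p\in L$ such that for each $y\in L$ there is $s>0$ with $p+s(p-y)\in L$. A Banach space has the *Schur property* if its weakly null sequences are norm null.

In a space with the Schur property, weakly Cauchy sequences converge in norm. By the Eberlein–Šmulian theorem, weakly compact sets are norm compact.

Let $B=L-L$ and $E=\operatorname{span}B$, and let $\|\cdot\|$ be the norm on $E$ with unit ball $B$. Let $Y$ be the Banach space of linear functionals on $E$ that are continuous on $B$, normed by the supremum over $B$. Since $L\times L\to B$ is a quotient map, $Y$ consists of the linear parts of the continuous affine functions on $L$. None of these objects changes when $L$ is translated.

**Proposition 2.6.** *The following properties hold:*

(i) *$E=Y^*$ isometrically, and on $B$ the weak\* topology is that of $X$;*

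(ii) *some sequence $(a_k)$ of continuous linear functionals on $X$ is, after restriction to $E$, dense in the unit ball of $Y$;*

(iii) *if $0\in\operatorname{icr}L$, then $L\subset B$ and $\operatorname{icr}L$ is the norm interior of $L$ in $E$.*

*Proof.* (i) is the Dixmier–Ng theorem [13].

(ii). The compact set $B$ is metrizable, so $Y$ is separable. The continuous functionals on $X$ separate the points of $Y^*$, so they are dense in $Y$.

(iii). The set $L\cap(-L)$ is norm closed, convex, symmetric and absorbing in the Banach space $E$. By Baire's theorem it is a norm neighborhood of $0$. The same applies at every core point, and norm interior points clearly belong to the core. □

We use the Radon–Nikodým property (RNP) only through the following theorem of Collier.

**Lemma 2.7** ([6]). *If $Y$ has the RNP, every proper weak\* l.s.c. convex function on $Y^*$ is Fréchet differentiable on a norm dense subset of the open set where it is finite and norm continuous.*

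The next proposition is in the spirit of [2, 3].

**Proposition 2.8.** *Suppose that $\operatorname{icr}L\neq\emptyset$ and that $Y$ has the Schur property. Let $\varphi_n,\varphi:L\to\mathbb R$ be convex and l.s.c., with $\varphi_n\to\varphi$ pointwise. If $\varphi$ is continuous or $Y$ has the RNP, then*

$$\liminf_n\varphi_n(y_n)\ge\varphi(y)\quad\text{whenever }y_n\to y\text{ in }L.$$

*Proof.* We may assume $0\in\operatorname{icr}L$. An l.s.c. convex function is the supremum of its continuous affine minorants. So for any $z\in\operatorname{icr}L$ we can choose $\xi_n\in Y$ with

$$\varphi_n(w)\ge\varphi_n(z)+\xi_n(w-z)-1/n\quad\text{for all }w\in L.\tag{2.2}$$

It follows that

$$\limsup_n\xi_n(v)\le\varphi(z+v)-\varphi(z)\quad\text{whenever }z+v\in L.\tag{2.3}$$

Since $z+rB\subset L$ for some $r>0$, the uniform boundedness principle shows that $(\xi_n)$ is bounded.

First let $y\in\operatorname{icr}L$ and let $\varphi$ be continuous. Take $z=y$. By (2.3), each weak\* cluster point $\xi\in Y^{**}$ of $(\xi_n)$ satisfies

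$$|\xi(v)|\le\max\{\varphi(y+v),\varphi(y-v)\}-\varphi(y)\quad\text{for }v\in rB.$$

Thus $\xi|_{rB}$ is continuous at $0$, and linearity gives $\xi\in Y$. Hence $\{\xi_n\}$ is relatively weakly compact, and so relatively norm compact. Therefore $\xi_n(y_n-y)\to0$, and (2.2) gives the claim.

Next let $y\in\operatorname{icr}L$ and let $Y$ have the RNP. Extended by $+\infty$, the function $\varphi$ is weak\* l.s.c. on $E$ and locally norm Lipschitz on $\operatorname{icr}L$. Let $z\in\operatorname{icr}L$ be a point of differentiability. Applying (2.3) to $\pm sv$ and letting $s\downarrow0$, we get $\xi_n(v)\to\varphi'(z)v$ for every $v\in E$. So $(\xi_n)$ is weakly Cauchy and converges in norm. By (2.2),

$$\liminf_n\varphi_n(y_n)\ge\varphi(z)+\varphi'(z)(y-z).$$

By Lemma 2.7 we may let $z\to y$ in norm. The derivatives stay bounded, and the claim follows.

Finally let $y\in L$ be arbitrary and $0<s<1$. Then $(1-s)y\in\operatorname{icr}L$, so convexity and the cases already proved give

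$$(1-s)\liminf_n\varphi_n(y_n)\ge\varphi((1-s)y)-s\varphi(0).$$

Let $s\downarrow0$ and use the lower semicontinuity of $\varphi$. □

**Proposition 2.9.** *Suppose that $0\in L$ and that $Y$ lacks the Schur property. Then there are continuous linear functionals $\xi_n$ on $X$ and points $w_n\to w$ in $L$ such that $\|\xi_n\|=1$, $\xi_n\to0$ pointwise on $E$, and*

$$|\xi_n(w)|<\tfrac1{20},\qquad \max\{\xi_n(w_n),\xi_{n+1}(w_n)\}\le-\tfrac15\quad\text{for all }n.$$

*Proof.* Take a normalized weakly null sequence $(\xi_n)$ in $Y$. By Proposition 2.6(ii) we may assume that its terms are continuous on $X$. Each has oscillation $1$ on $L$, so after changing signs there are $b_n\in L$ with $\xi_n(b_n)\le-1/2$. Passing to a subsequence, we have $b_n\to w$ and $|\xi_n(w)|<1/20$ for all $n$.

For fixed $m$ we have $\xi_m(b_n)\to\xi_m(w)$ and $\xi_n(b_m)\to0$. So a further subsequence satisfies $|\xi_n(b_{n+1})|\le1/10$ and $|\xi_{n+1}(b_n)|\le1/10$. Put $w_n=(b_n+b_{n+1})/2$. □

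For any sequence of functions $(\varphi_n)$ and any real $t\geq1$, we write $\varphi_t=(1-\theta)\varphi_n+\theta\varphi_{n+1}$, where $n=\lfloor t\rfloor$ and $\theta=t-n$.

## 3 Main Results

We begin by showing that under quasiconvexity no point of $L$ can be deleted.

**Proposition 3.1.** *The set $K$ is admissible for the separately continuous bifunctions that satisfy (H1) and are $C$-quasiconvex in the second variable if and only if $K=L$.*

*Proof.* Sufficiency follows from Lemma 2.4 and (2.1). For necessity, translate so that $0\in L\setminus K$. The formula $|v|^2=\sum_k2^{-k}a_k(v)^2$ defines a norm on $E$ that is continuous on multiples of $B$. Put $g(0,y)=0$ and

$$g(x,y)=2\min\Big\{0,\frac{|2y-x|}{|x|}-1\Big\}\quad\text{for }x\ne0.$$

Then $g(x,\cdot)$ is continuous and quasiconvex, and $g(x,x)=0$. Also $g(x,y)=0$ if $y=0$ or $|x|\le|y|$, so $g(\cdot,y)$ is continuous. Since $g(x,x/2)=-2$ for $x\neq0$ and $K$ is dense, the set (2.1) is empty. □

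Under convexity, all points outside the core can be deleted, and (H4) is not even needed. The proof shrinks the set toward an interior point, a familiar device in approximate fixed point theory; see [5].

**Theorem 3.2.** *If $\emptyset\ne\operatorname{icr}L\subset K$, then $K$ is admissible for (H1)–(H3).*

*Proof.* Assume $0\in\operatorname{icr}L$ and let $g=\psi\circ f$. The u.s.c. function $g(\cdot,0)$ has an upper bound $M>0$ on $L$. For $0<s<1$, Lemma 2.4 gives $x\in(1-s)L\subset K$ such that

$$0\le g(x,(1-s)y)\le(1-s)g(x,y)+sM\quad\text{for all }y\in L.$$

Taking $s=1/(1+M)$, we obtain $x\in\Omega(\varepsilon)$. □

We now give the main construction. It produces a problem whose only approximate solution in $L$ is a prescribed core point.

**Theorem 3.3.** *Let $0\in\operatorname{icr}L$. Let $\varphi_n:E\to\mathbb R$ be continuous sublinear functions and let $y_n\in E$. Suppose that:*

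(i) *$\varphi_n\le\|\cdot\|$, and $(\varphi_n)$ converges pointwise to an l.s.c. function $\varphi\ge0$;*

(ii) *$\sup_n\|y_n\|<\infty$ and $y_n\to0$;*

(iii) *$\varphi_n(y_n)\le-1$ and $\varphi_{n+1}(y_n)\le-1$ for all $n$.*

*Then there is a bounded function $g:L\times L\to\mathbb R$ such that:*

(a) *$g(x,x)>0$, $g(x,\cdot)$ is convex and $g(\cdot,y)$ is continuous for all $x,y\in L$;*

(b) *$g$ is jointly continuous on $(L\setminus\{0\})\times L$, and $g(0,\cdot)=\alpha+\beta\varphi$ with constants $\alpha,\beta>0$;*

(c) *$\min_{y\in L}g(x,y)\le-2$ for every $x\neq0$.*

*Proof.* Define

$$T(x)=\sum_{k\geq1}2^{-k}\arctan(a_k(x))\,a_k\quad\text{for }x\in E.$$

The series converges uniformly, so $T$ is continuous into the norm topology of $Y$. Moreover $T(0)=0$, and $T(x)(x)>0$ for $x\ne0$. For $x\neq0$ put $u_x=T(x)/\|T(x)\|$.

First we choose an index $t(x)$ so large that $u_x$ nearly annihilates $y_{\lfloor t(x)\rfloor}$. By (ii) and dominated convergence,

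$$\sup_x|T(x)(y_n)|\le\delta_n:=2\sum_k2^{-k}|a_k(y_n)|\longrightarrow0.$$

Choose positive integers $N_1<N_2<\cdots$ with $\delta_n\le2^{-j-2}$ for $n\ge N_j$. Let $\tau:(0,\infty)\to[1,\infty)$ be continuous and nonincreasing, with $\tau(2^{1-j})=N_j$ and $\tau=N_1$ on $[1,\infty)$. Then $\delta_{\lfloor\tau(r)\rfloor}\le r/4$ for every $r>0$. Put $t(x)=\tau(\|T(x)\|)$ for $x\neq 0$. This function is continuous, tends to $\infty$ as $x\to0$, and satisfies

$$|u_x(y_{\lfloor t(x)\rfloor})|\le\tfrac14.\tag{3.1}$$

By Proposition 2.6(iii) there is $\lambda\in(0,1]$ such that $\lambda(y_n+B)\subset L$ for all $n$. Let $c=\lambda/4$, and define $h$ on $L\times L$ by

$$h(x,y)=\begin{cases}\max\{c+\varphi_{t(x)}(y),\ c\,u_x(y)\}&\text{if }x\ne0,\\ c+\varphi(y)&\text{if }x=0.\end{cases}\tag{3.2}$$

Then $h$ is bounded, convex in $y$, and jointly continuous where $x\neq0$. We have $h(0,0)=c$, and $h(x,x)\ge c\,u_x(x)>0$ for $x\neq0$. Since $L\subset B$, we also have $u_x(y)\le1$, whence

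$$c+\varphi_{t(x)}(y)\le h(x,y)\le c+\max\{\varphi_{t(x)}(y),0\}.$$

As $x\to0$, both bounds tend to $h(0,y)$, because $\varphi\ge0$. Thus $h(\cdot,y)$ is continuous on $L$.

It remains to make both terms of the maximum negative at the same point. Fix $x\ne0$ and let $n=\lfloor t(x)\rfloor$. By compactness of $B$ there is $v\in\frac12B$ with $u_x(v)=-1/2$. Put $y=\lambda(y_n+v)\in L$. By (3.1), (i), (iii) and sublinearity,

$$u_x(y)\le\lambda\big(\tfrac14-\tfrac12\big)=-c,\qquad\varphi_{t(x)}(y)\le\lambda\big(-1+\tfrac12\big)=-2c.$$

Hence $h(x,y)\le\max\{-c,-c^2\}=-c^2$. The function $g=2h/c^2$ has the required properties. □

We can now characterize the admissible sets.

**Theorem 3.4.** *Let $L$ be a metrizable compact convex subset of $X$ with $\operatorname{icr}L\ne\emptyset$, and let $K$ be dense in $L$. The following statements are equivalent:*

(i) *$K$ is admissible for (H1)–(H5);*

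(ii) *$K$ is admissible for the separately continuous bifunctions that satisfy (H1) and (H2) and are jointly continuous on $K\times L$;*

(iii) *$\operatorname{icr}L\subset K$, or $Y$ has the Schur property.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails, and translate so that $0\in\operatorname{icr}L\setminus K$. With the notation of Proposition 2.9, put $\varphi_n=\xi_n$, $\varphi=0$ and $y_n=10(w_n-w)$. These satisfy the hypotheses of Theorem 3.3. The resulting function $g$ is separately continuous, since $g(0,\cdot)$ is constant. For $x\in K$, the set $\{y:g(x,y)<-1\}$ is nonempty and open in $L$, so it meets $K$. Hence $f=g\varepsilon$ has $\Omega(\varepsilon)=\emptyset$, and (ii) fails.

Suppose that (iii) holds. By Theorem 3.2 we may assume that $Y$ has the Schur property. Let $f$ satisfy (H1)–(H5) and let $g=\psi\circ f$. If $x_n\to x$, Proposition 2.8 applies to $\varphi_n=g(x_n,\cdot)$ and the continuous function $\varphi=g(x,\cdot)$. As $L$ is metrizable, $g$ is jointly l.s.c.

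We finish as in [10, Theorem 3.1]. By compactness, $m(x)=\min_{y\in L}g(x,y)$ is l.s.c. By Lemma 2.4 it is nonnegative somewhere. So $\{x:m(x)>-1\}$ is nonempty and open in $L$. It meets $K$, which proves (i). □

**Example 3.5.** In $X=\ell_2$ with its norm topology, consider

$$L_1=\{x:|x_n|\le1/n\text{ for all }n\},\qquad L_2=\Big\{x:\sum_nn^2x_n^2\le1\Big\}.$$

These sets are homeomorphic by Keller's theorem [9]. The corresponding spaces $Y$ are isomorphic to $\ell_1$ and $\ell_2$. Hence every dense subset of $L_1$, even a countable one, is admissible for (H1)–(H5). A dense subset of $L_2$ is admissible exactly when it contains every $x$ with $\sum_nn^2x_n^2<1$.

For the weak\* compact unit ball of $L^\infty[0,1]$, the space $Y$ is isomorphic to $L^1[0,1]$, which lacks the Schur property. So neither the continuous controls nor the piecewise constant controls form an admissible set, although both sets are convex and dense.

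Next we drop (H5). The remaining continuity hypotheses are those of [10, Theorem 3.5], with joint $C$-continuity replaced by separate $C$-continuity.

**Corollary 3.6.** *Let $\operatorname{icr}L\ne\emptyset$.*

(i) *If $Y$ lacks the Schur property, $K$ is admissible for (H1)–(H4) if and only if $\operatorname{icr}L\subset K$.*

(ii) *If $Y$ has the Schur property and the RNP, every dense $K$ is admissible for (H1)–(H4).*

*Proof.* Part (i) combines Theorems 3.2 and 3.4. For (ii), repeat the last part of the proof of Theorem 3.4 with the RNP case of Proposition 2.8. □

**Remark 3.7.** The function in Theorem 3.3 extends to $E\times E$ with (H1)–(H4) preserved. Put $q_n(y)=\max\{1,|a_1(y)|,\dots,|a_n(y)|\}$. In (3.2), replace $c+\varphi_{t(x)}(y)$ by $c\,q_{t(x)}(y)+\varphi_{t(x)}(y)$, and set $h(0,y)=c\max\{1,\|y\|\}+\varphi(y)$. Nothing changes on $L\times L$. Continuity at $x=0$ follows from $q_n(y)\uparrow\max\{1,\|y\|\}\ge u_x(y)$. Thus when $X=E$, as for a dual ball with the weak\* topology, the counterexamples for (H1)–(H4) are defined on all of $X\times X$, as in [10].

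**Remark 3.8.** Theorem 3.4 depends on the diagonal condition (H1) of [10]. If we require $f(x,x)=0$ in addition to (H2)–(H5), then deleting one core point $p$ is harmless when $\dim Y=\infty$.

Indeed, suppose that $\Omega(\varepsilon)=\emptyset$ for $K=L\setminus\{p\}$. For $a\in Y$ with $\|a\|\le1$, apply Lemma 2.4 to $g(x,y)-a(y-x)$. Its solution satisfies $g(x,\cdot)\ge-1$, so it equals $p$. Hence $g(p,y)\ge\|y-p\|$. As $g(p,\cdot)$ is continuous and $g(p,p)=0$, the norm is weak\* continuous at $0$ on a ball of $Y^*$, which is impossible. Example 1.1 shows that deleting a larger set can still destroy all ε-solutions.

We now show that the RNP cannot be omitted from Corollary 3.6(ii). Schur spaces without the RNP are known [4]. We need one that also carries functions as in Theorem 3.3, and we build it from Schreier sets, using ideas from [4] and from the tree spaces of [14].

**Theorem 3.9.** *There is a symmetric metrizable compact convex set $L$ such that $Y$ has the Schur property, and yet a dense subset of $L$ is admissible for (H1)–(H4) if and only if it contains $\operatorname{icr}L$.*

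*Proof.* Let $\mathcal S$ be the family of nonempty finite sets $s\subset\{1,2,\dots\}$ with $|s|\le\min s$. Write $r\preceq s$ if $r$ is a nonempty initial segment of $s$. In that case $r\in\mathcal S$ and $\min r=\min s$. Let $W$ be the countable set of finite words over the alphabet $\mathcal S$, including the empty word $o$. We write $vr$ for the word $v$ followed by the letter $r$. For $z\in X=\mathbb R^W$ put

$$\nu(z)=\max\Big\{\sup_{v\in W}|z(v)|,\ \sup_{v\in W,\,s\in\mathcal S}\ \sum_{r\preceq s}|z(vr)-z(v)|\Big\}.$$

The set $L=\{z:z(o)=0,\ \nu(z)\le1\}$ is symmetric, convex, compact and metrizable in the product topology. Here $B=2L$ and $\|\cdot\|=\nu/2$.

First we verify the hypotheses of Theorem 3.3. Let $V_1\subset V_2\subset\cdots$ be nonempty finite sets with union $W$, and define on $E$

$$\varphi_n(z)=\tfrac12\max\{z(vs):v\in V_n,\ s\in\mathcal S,\ \max s=n\},\qquad\varphi(z)=\tfrac12\sup_{v\in W}z(v).$$

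Each $\varphi_n$ is continuous and sublinear. The function $\varphi$ is nonnegative and l.s.c., and $\varphi_n\le\varphi\le\|\cdot\|$.

Suppose that $\varphi_n(z)$ does not tend to $\varphi(z)$. Then there are $v\in W$, $\gamma>0$ and an infinite set $M$ such that $v\in V_n$ and $2\varphi_n(z)\le z(v)-\gamma$ for $n\in M$. Choose $s\subset M$ with $|s|=\min s>\nu(z)/\gamma$. Every $r\preceq s$ has $\max r\in M$, so $z(vr)\le z(v)-\gamma$. Summing gives $\nu(z)\ge|s|\gamma$, a contradiction. Thus $\varphi_n\to\varphi$.

Let $y_n(v)=-2$ if some letter of $v$ has maximum $n$ or $n+1$, and $y_n(v)=0$ otherwise. Each sum in the definition of $\nu(y_n)$ has at most two nonzero terms, so $\nu(y_n)\le4$. Also $y_n\to0$ coordinatewise, and $\varphi_n(y_n)=\varphi_{n+1}(y_n)=-1$.

Theorem 3.3 therefore applies to $L-p$ for every $p\in\operatorname{icr}L$. It yields a bifunction satisfying (H1)–(H4) with $\Omega(\varepsilon)=\emptyset$ whenever $p\notin K$. Together with Theorem 3.2, this proves the assertion on admissible sets.

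Next we prove the Schur property. Let $\xi_j\to0$ weakly in $Y$ and let $\eta>0$. The closed sets $\{z\in L:|\xi_j(z)|\le\eta\text{ for all }j\ge N\}$ cover $L$. By Baire's theorem there are $N$, $z_0\in L$ and a finite set $G\subset W$ such that

$$|\xi_j(z)|\le\eta\quad\text{if }j\ge N,\ z\in L\text{ and }z=z_0\text{ on }G.\tag{3.3}$$

Let $W_m$ be the set of words all of whose letters have minimum at most $m$. Choose $m\geq1$ with $G\subset W_m$. Let $\rho(v)$ be the longest prefix of $v$ in $W_m$, and put $Pz=z\circ\rho$. Call a pair $(v,s)$ *inner* if $v\in W_m$ and $\min s\le m$, and *outer* otherwise. For an inner pair, $v$ and all $vr$ with $r\preceq s$ lie in $W_m$. For an outer pair, $\rho(vr)=\rho(v)$ for all $r\preceq s$.

Fix $z\in L$, and put $u=(z-Pz)/2$ and $b=Pz_0$. Let $\sigma(v)=1$ if $b(v)\le0$, and $\sigma(v)=-1$ otherwise. Then $u=u_1-u_2$, where $u_1=\sigma(\sigma u)^+$ and $u_2=\sigma(\sigma u)^-$. We claim that $b+u_i\in L$ for $i=1,2$:

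- We have $|b|\le1$, $|u_i|\le1$ and $bu_i\le0$, so $|b+u_i|\le1$.
- On $W_m$ we have $b+u_i=z_0$. This gives the value $0$ at $o$ and bounds the sums for inner pairs.
- For an outer pair, $b$ and $\sigma$ take the same values at $vr$ as at $v$. So the increments of $b+u_i$ are at most those of $z$ in absolute value.

Applying (3.3) to $b+u_1$ and $b+u_2$, we obtain

$$|\xi_j(z-Pz)|\le4\eta\quad\text{for all }j\ge N,\ z\in L.\tag{3.4}$$

For $a\in\ell_\infty(W_m\setminus\{o\})$, put $a(o)=0$ and $Ja=a\circ\rho$. Inner pairs have $|s|\le m$, so $\nu(Ja)\le2m\|a\|_\infty$. The map $J$ preserves coordinatewise convergence. Hence $\xi_j\circ J$ is weak\* continuous on the unit ball, and so belongs to $\ell_1(W_m\setminus\{o\})$. This sequence is weakly null, so it is norm null by Schur's theorem. Therefore $\sup_{z\in L}|\xi_j(Pz)|\to0$. With (3.4) this gives $\limsup_j\sup_L|\xi_j|\le4\eta$. Since $\eta$ is arbitrary, $\|\xi_j\|\to0$. □

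We close with a result that needs no assumption on the core. It applies, for example, to the mixed strategies on an infinite compact metric space, where the core is empty and $Y$ lacks the Schur property.

**Theorem 3.10.** *Let $L$ be any nonempty metrizable compact convex subset of $X$. Consider the bifunctions that satisfy (H1)–(H5) and are affine in the second variable. Every dense subset of $L$ is admissible for this class if and only if $Y$ has the Schur property.*

*Proof.* Suppose that $Y$ has the Schur property, and let $f$ belong to the class. Let $x_n\to x$ and $y_n\to y$, and put $d_n=f(x,\cdot)-f(x_n,\cdot)$. By the Hahn–Banach theorem there are linear functionals $\ell_n\le\psi$ with $\ell_n(d_n(y_n))=\psi(d_n(y_n))$.

By (H3)–(H5), $f$ is separately continuous for the seminorm $\max\{\psi(z),\psi(-z)\}$, which dominates every $|\ell_n|$. So the functions $\ell_n\circ d_n$ are continuous and affine, and tend to $0$ pointwise. Their linear parts are weakly null in $Y$, so the convergence is uniform on $L$. For $g=\psi\circ f$, sublinearity gives

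$$g(x_n,y_n)\ge g(x,y_n)-\ell_n(d_n(y_n)).$$

Hence $g$ is jointly l.s.c., and we conclude as in Theorem 3.4.

Conversely, suppose that $Y$ lacks the Schur property. Assume $0\in L$, and take $\xi_n$ and $w_n$ from Proposition 2.9. The increasing closed sets

$$F_N=\{x\in L:|\xi_n(x)|\le1/15\text{ for all }n\ge N\}$$

cover $L$. Let $U_N$ be the interior of $F_N$ in $L$. By Baire's theorem, $K=\bigcup_NU_N$ is open and dense in $L$. Take a locally finite partition of unity $(\pi_N)$ on $K$ subordinate to $(U_N)$, and a compatible metric on $L$. Put

$$t(x)=\sum_NN\pi_N(x)+\frac1{\operatorname{dist}(x,L\setminus K)}\quad\text{for }x\in K,$$

omitting the last term if $K=L$. Then $t$ is continuous, $x\in F_{\lfloor t(x)\rfloor}$, and $t(x)\to\infty$ as $x$ approaches $L\setminus K$.

Define $g(x,y)=1+15\,\xi_{t(x)}(y)$ for $x\in K$, and $g(x,y)=1$ otherwise. This function is separately continuous and affine in $y$, and $g(x,x)\ge0$. For $x\in K$ we have $g(x,w_{\lfloor t(x)\rfloor})\le-2$. Since $K$ is dense, $f=g\varepsilon$ has $\Omega(\varepsilon)=\emptyset$. □
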